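# An ETH-Tight Trade-off Between Time and Accuracy for UFP-Cover with Agreeable Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

In UFP-Cover, each of $n$ jobs has a time interval, a cost and an integer size of at most $P$, and we look for a cheapest set of jobs that covers a given demand at every time. Antoniadis, Hoeksma, Meißner, Verschae and Wiese (ICALP 2017) gave a pseudo-polynomial time approximation scheme for agreeable intervals. We determine how far it can be improved. Under the Exponential Time Hypothesis (ETH), and up to a fixed polynomial factor in the input length, the best ratio achievable on agreeable instances in time $O(n^aP^b)$ is

$$1+\Theta\Big(\frac1{ab}\Big)$$

for all sufficiently large $a$ and $b$. The algorithm allows arbitrary costs. The lower bound holds for unit costs and intervals of equal length. In particular, the optimal exponent of $nP$ in a $(1+\varepsilon)$-approximation is $\Theta(1/\sqrt\varepsilon)$.

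We also show that the agreeable case is strongly NP-hard and that, for polynomially bounded numbers, its exact complexity under ETH is $2^{\Theta(\sqrt{n\log n})}$. The square root in the approximation scheme is lost already for the union of two agreeable sets of jobs, where ETH forces an exponent of $\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon))$.

## 1 Introduction

The General Scheduling Problem (GSP) asks for a single machine schedule that minimizes $\sum_j f_j(C_j)$, where $C_j$ is the completion time of job $j$ and $f_j$ is non-decreasing. Antoniadis et al. [1] gave a quasi-polynomial time approximation scheme (QPTAS) for identical release dates and quasi-polynomially bounded numbers. Their approach is built on a special case, the covering version of Unsplittable Flow on a Path (UFP-Cover).

They single out two extreme classes of UFP-Cover. For laminar intervals, they note that a dynamic program finds an optimal solution. For agreeable intervals, which are never strictly nested, they obtain a $(1+\varepsilon)$-approximation in pseudo-polynomial time. This leaves two questions. Can agreeable instances also be solved exactly in pseudo-polynomial time? If not, how must the running time grow with the accuracy? We answer the first question negatively, unless P = NP. We answer the second under ETH, up to constant factors in the exponents.

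### 1.1 UFP-Cover and agreeable instances

An instance of UFP-Cover lists a demand $D_t\in\mathbb N_0$ for each time $t\in\{0,\dots,T-1\}$. Each job $j\in\{1,\dots,n\}$ has a positive integer size $p_j$, a cost $c_j\in\mathbb N_0$, and a non-empty interval $[r_j,d_j)\subseteq[0,T)$ with integer endpoints, during which it is *active*. A set $S$ of jobs is a *solution* if, for each $t$, the jobs of $S$ active at $t$ have total size at least $D_t$.

We write $p(S)$ and $c(S)$ for total size and total cost, and OPT for the minimum cost of a solution. Let $P=\max_jp_j$, and let $L$ be the binary encoding length of the instance. Feasibility can be tested by selecting all jobs, so algorithms may assume it. A set of jobs is *agreeable* if $r_j\le r_{j'}$ implies $d_j\le d_{j'}$. Intervals of equal length are an example.

ETH states that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\eta\nu})$. By the sparsification lemma [14], we may equivalently let $\nu$ count both variables and clauses. All algorithms are deterministic, and logarithms are to base 2.

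### 1.2 Our Contribution

Our main result is that, under ETH, there is a constant $\delta>0$ such that for all $a,b\ge1$ no algorithm with running time $O(n^aP^b)$ has ratio $1+\delta/(ab)$ (Theorem 4). This holds for unit costs and intervals of equal length.

In our hard instances, an intended solution forms a grid of jobs with $2k$ rows and $4q$ columns. The endpoints of the jobs in a row store a $1/k$ fraction of a truth assignment. The sizes of the jobs in a column check a $1/q$ fraction of the clauses. So $k$ controls $n$ and $q$ controls $P$, while one extra job raises the cost by a fraction $1/(8kq)$. The obstacle is that covering constraints only make the stored values non-increasing along a row. We force them to be constant with a nested sequence of tests on their digits, each of which needs only small sizes.

**A matching algorithm.** For agreeable instances with arbitrary costs, and all integers $h,q\ge1$, we achieve ratio $1+1/(hq)$ in time $(n+1)^{O(h)}(2hqP)^{O(q)}L^{O(1)}$ (Theorem 10). Up to a factor $f(\varepsilon)L^{O(1)}$, a $(1+\varepsilon)$-approximation can therefore be found in each of the times

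$$(nP)^{O(1/\sqrt\varepsilon)},\qquad n^{O(1/\varepsilon)}P^{O(1)},\qquad n^{O(1)}P^{O(1/\varepsilon)}.$$

Under ETH, the exponent depending on $\varepsilon$ has the optimal order in all three (Corollary 11).

The scheme in [1] cuts the time axis into windows of $O(1/\varepsilon)$ segments and pays twice for jobs crossing a cut. The extended abstract states no exponent, but keeping a pseudo-polynomial counter per segment gives one that is linear in $1/\varepsilon$. We add two ingredients. First, the solutions on the two sides of a cut can be spliced almost for free if they agree on $h$ quantiles of their costs, whatever their sizes are. Second, some near-optimal solution stays close to the LP optimum, so the range of the counters need not depend on $n$.

**Exact solutions.** Agreeable instances can be solved in time $2^{O(\sqrt{n\log(nP)})}L^{O(1)}$. They are strongly NP-hard, and ETH excludes time $2^{o(\sqrt{n\log n})}$, even for unit costs, equal lengths and $P\le n^3$ (Theorem 12).

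**Beyond agreeable instances.** In time $O((nP)^a)$ for large $a$, the optimal error on agreeable unit cost instances is $\Theta(1/a^2)$. Under ETH, it is $\Omega(1/(a\log^2a))$ for the union of two agreeable sets, and $\Omega(1/(a\log a))$ for general UFP-Cover and for GSP with identical release dates (Theorem 14). These bounds limit any improvement of the QPTAS in [1], but they do not exclude a PTAS.

### 1.3 Other related work

UFP-Cover has a 4-approximation [3], and a QPTAS for quasi-polynomially bounded input [13]. Li [16] gives a 2-approximation when at most two distinct sizes are active at each time. GSP with identical release dates has a $(4+\varepsilon)$-approximation [5], and the packing version of UFP has a PTAS [12].

For exact optimization, packing and covering are equivalent by taking complements. Strong NP-hardness is known for unrestricted intervals [4, 6]. For agreeable intervals, Darmann, Pferschy and Schauer [9] proved weak NP-hardness with unit profits, and we know of no earlier strong NP-hardness proof. The recent hardness result for unit intervals in [24] concerns partial multicover, a different problem in which only some demands must be met.

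The closest lower bound is due to Cristi, Mari and Wiese [8]. They show that UFP-Cover is W[1]-hard in the number of selected jobs, which excludes an efficient PTAS unless FPT = W[1]. Related results for packing are in [10, 23]. These reductions start from variants of $k$-Subset Sum, so they do not restrict pseudo-polynomial algorithms. We take from them the idea of encoding a number by the point where one job hands over to another.

Bounding the exponent of an approximation scheme through a grid of choices goes back to Marx [18], and grids with monotone constraints appear in [20]. Our grouping of variables and clauses follows the reduction to $k$-SUM by Pătraşcu and Williams [21]. The algorithm uses shifting [2] and extends the time partition and dynamic program of [1]. Section 5 uses Marx's bound for sparse constraint satisfaction [15, 19]. Its routing through two queues is related to the two-queue layouts of graph subdivisions in [11].

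## 2 Lower bound for agreeable instances

All our lower bounds pass through the same intermediate problem. We first translate it into UFP-Cover and then use it to encode a formula. We write $[R]=\{0,\dots,R-1\}$.

### 2.1 Wirings

**Definition 1.** A *wiring* with $K$ wires, range $R$ and bound $G\ge 1$ consists of the following data.

- There are *events* $1,\dots,E$, where $E\ge2K$, and each belongs to one wire. Each wire occurs once among the first $K$ events and once among the last $K$ events.
- Two consecutive events $e<e'$ of one wire form a *piece* $s=(e,e')$ of length $|s|=e'-e$. It is *alive* at the *stages* $e,\dots,e'-1$, and it has a *table* $g_s:[R]\to\{-G,\dots,G\}$. There are $\kappa=E-K$ pieces.
- Each stage $e\in\{1,\dots,E-1\}$ has an integer threshold $B_e$ with $|B_e|\le KG$.

A labeling assigns a value $x_s\in[R]$ to each piece. It is *valid* if the labels along each wire are non-increasing and every stage $e$ passes the test
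$$\sum_{s\text{ alive at }e}g_s(x_s)\ \ge\ B_e .$$

When we specify no test for a stage, we set $B_e=-KG$, and the test always passes. A test with "$\le$" is obtained by negating tables and threshold.

Let $\Lambda$ be the least common multiple of the piece lengths. Put $\beta_s=\Lambda/|s|$ and $U=2\kappa G+1$. For each piece $s=(e,e')$ and each $x\in[R]$ we create a job $(s,x)$ with

$$\text{cost }1,\qquad\text{size }U\beta_s+g_s(x),\qquad\text{interval }[eR+x,\ e'R+x).$$

There are two kinds of demands, and all other demands are zero.

- For each stage $e$, the *checkpoint* $eR+R-1$ has demand $U\sum_{s\text{ alive at }e}\beta_s+B_e$.
- Suppose that one piece ends and another starts at event $e$. Let $O_e$ be the set of pieces that start before $e$ and end after $e$. Each *handover time* $eR+v$ with $0\le v\le R-2$ has demand $U\big(1+\sum_{s\in O_e}\beta_s\big)-KG$.

We take $T=(E+1)R$. The instance satisfies
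$$n=\kappa R,\qquad T\le3n,\qquad P\le4\kappa G\max_s\beta_s,\qquad D_t=O(nP).\tag{1}$$

**Lemma 2.** *This instance has a solution of cost at most $\kappa$ if and only if the wiring has a valid labeling.*

*Proof.* The jobs active at the checkpoint of stage $e$ are exactly those of the pieces alive at $e$. Now consider a handover time $eR+v$ at which piece $s$ ends and piece $s'$ starts. The active jobs are those of the pieces in $O_e$, the jobs $(s,x)$ with $x>v$, and the jobs $(s',x)$ with $x\le v$. Note that $|O_e|\le K-1$.

Given a valid labeling, select the $\kappa$ jobs $(s,x_s)$. The tests say that all checkpoints are covered. At a handover time, $x_{s'}\le x_s$ implies that $(s,x_s)$ or $(s',x_{s'})$ is active. This job and the selected jobs of $O_e$ cover the demand.

Conversely, let $S$ be a solution with $|S|\le\kappa$, containing $n_s$ jobs of piece $s$. The checkpoint of stage $e$ gives
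$$U\sum_{s\text{ alive at }e}(n_s-1)\beta_s\ \ge\ -(K+\kappa)G\ >\ -U .$$
By integrality,
$$\sum_{s\text{ alive at }e}(n_s-1)\beta_s\ \ge\ 0.\tag{2}$$
Since $\beta_s|s|=\Lambda$, the left-hand sides of (2) sum to $\Lambda(|S|-\kappa)\le0$ over all stages. Hence (2) is an equality at every stage.

If some piece had $n_s\ne1$, then the earliest starting such piece would violate this equality at its first stage. So $S$ contains exactly one job $(s,x_s)$ of each piece, and the checkpoints show that these labels pass all tests.

Finally, suppose that $x_{s'}>x_s$, where $s$ ends and $s'$ starts at event $e$. Then $eR+x_s$ is a handover time at which neither selected job is active. The amount covered there is at most $U\sum_{s''\in O_e}\beta_{s''}+KG$. This is less than the demand because $U>2KG$. ∎

### 2.2 Encoding a formula

In 1-in-3-SAT [22], each clause has three literals, of which exactly one must be true. A 3-SAT clause $\ell_1\vee\ell_2\vee\ell_3$ can be replaced by the clauses $(\neg\ell_1,u_1,u_2)$, $(\ell_2,u_2,u_3)$ and $(\neg\ell_3,u_3,u_4)$, with new variables $u_i$. Thus ETH gives a constant $\eta\in(0,1]$ such that 1-in-3-SAT with at most $\mu$ variables and at most $\mu$ clauses cannot be decided in time $O(2^{\eta\mu})$.

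**Lemma 3.** *Given such a formula and integers $k,q\ge1$, we can construct in time $n\cdot(kq\mu)^{O(1)}$ a UFP-Cover instance with unit costs, intervals of equal length, and*
$$n=8kq\cdot2^{\lceil\mu/k\rceil},\qquad P\le32kq\cdot4^{\lceil\mu/q\rceil}.$$
*It has a solution of cost at most $8kq$ if and only if the formula is satisfiable.*

*Proof.* Put $K=2k$, $R=2^{\lceil\mu/k\rceil}$, $\lambda=\lceil\mu/q\rceil$ and $G=4^\lambda$. Split the variables into $k$ groups, padded to size $\lceil\mu/k\rceil$. For $w\le k$, a value in $[R]$ on wire $w$ encodes an assignment to group $w$. The other $k$ wires are auxiliary.

Split the clauses into $q$ groups of at most $\lambda$ clauses, numbered $\nu=0,1,\dots$ within each group. Let $N_{i,\nu,w}(x)$ be the number of literals of clause $\nu$ of group $i$ that belong to variable group $w$ and are true under $x$. Define
$$f_{i,w}(x)=\sum_\nu4^\nu N_{i,\nu,w}(x),\qquad Y_i=\sum_\nu4^\nu,$$
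and let $f_{i,w}=0$ for $w>k$. A clause has at most three true literals, so there are no carries in base 4. Therefore the clauses of group $i$ are all satisfied if and only if $\sum_wf_{i,w}(x_w)=Y_i$.

Since $R\le2^{\lambda q}$, we can write each $x\in[R]$ in base $2^\lambda$ with digits $\pi_1(x),\dots,\pi_q(x)$, the most significant first. Put $X_d=k\,\pi_d(R-1)$.

The events run through the wires $1,\dots,K$ in this order, $4q+1$ times. The $i$-th pieces of the wires form *round* $i$, and they are exactly the pieces alive at stage $iK$. We place one test on the labels $x_1,\dots,x_K$ of each round. For $d,i\in\{1,\dots,q\}$ the tests are:

| Round | Test |
|---|---|
| $d$ | $\sum_w\pi_d(x_w)\le X_d$ |
| $q+2i-1$ | $\sum_wf_{i,w}(x_w)\ge Y_i$ |
| $q+2i$ | $\sum_wf_{i,w}(x_w)\le Y_i$ |
| $4q+1-d$ | $\sum_w\pi_d(x_w)\ge X_d$ |

All tables and thresholds respect the bounds of Definition 1. There are $\kappa=8kq$ pieces, all of length $K$. Hence $\beta_s=1$ for all $s$, every job has length $KR$, and (1) gives the stated bounds. By Lemma 2, it remains to show that a valid labeling exists exactly when the formula is satisfiable.

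Let $x_1,\dots,x_k$ encode a satisfying assignment. Label all pieces of wire $w$ by $x_w$, and all pieces of wire $k+w$ by $R-1-x_w$. These two numbers have complementary bits, so their $d$-th digits sum to $\pi_d(R-1)$. Every test holds with equality.

Conversely, take a valid labeling. We prove by induction on $d$ that, on each wire, the first $d$ digits are constant during rounds $d,\dots,4q+1-d$. In these rounds, the first $d-1$ digits are constant by induction. Since labels are non-increasing, the $d$-th digit is then non-increasing on every wire. Its sum over all wires is at most $X_d$ in the first of these rounds and at least $X_d$ in the last. So it is constant on every wire.

For $d=q$, this shows that every wire has a single label during rounds $q,\dots,3q+1$. These rounds contain all clause tests, so the labels encode a satisfying assignment. ∎

**Theorem 4.** *Assume ETH. There is a constant $\delta>0$ such that, for all $a,b\ge1$, UFP-Cover has no $(1+\delta/(ab))$-approximation algorithm with running time $O(n^aP^b)$. This holds even for unit costs and intervals of equal length.*

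*Proof.* Let $\delta=\eta^2/400$, and suppose that such an algorithm exists. Apply Lemma 3 with the constants $k=\lceil4a/\eta\rceil$ and $q=\lceil8b/\eta\rceil$. Reject the formula if the instance is infeasible, and otherwise run the algorithm.

We have $\kappa=8kq\le360ab/\eta^2$, so $(1+\delta/(ab))\kappa<\kappa+1$. Hence the algorithm returns a solution of cost at most $\kappa$ exactly when the formula is satisfiable. Moreover, $n=O(2^{\mu/k})$ and $P=O(2^{2\mu/q})$, so $n^aP^b=O(2^{\eta\mu/2})$. The total time is $2^{\eta\mu/2}\mu^{O(1)}$, which contradicts the choice of $\eta$. ∎

## 3 A matching algorithm

In this section the instance is agreeable, and we number the jobs so that both $r_j$ and $d_j$ are non-decreasing. For a set $X$ of jobs, $X_{\le j}$ and $X_{>j}$ denote its jobs with index at most $j$ and greater than $j$. We fix integers $h,q\ge1$ and put $\varepsilon=1/(hq)$.

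### 3.1 Preprocessing, columns and windows

By losing a factor $1+\varepsilon$, we can assume that all costs are integers of value at most $n/\varepsilon$. To see this, first check whether the jobs of cost zero form a solution. If they do not, guess the largest cost $c^*>0$ in an optimal solution, delete all more expensive jobs, and round the costs up to multiples of $\varepsilon c^*/n$. The optimum grows by at most $\varepsilon c^*\le\varepsilon\,\mathrm{OPT}$. Then rescale.

Next we partition the jobs into *columns* $C_1,\dots,C_m$ of consecutive indices. To form $C_i$, take the first unassigned job $j$, set $\tau_i=d_j-1$, and collect all unassigned jobs that start by time $\tau_i$. Let $C_0=C_{m+1}=\emptyset$, $\tau_0=-1$ and $\tau_{m+1}=T-1$. For $0\le i\le m$, *slab* $i$ consists of the times $t$ with $\tau_i<t\le\tau_{i+1}$.

**Lemma 5.** *The jobs active at a time $t$ in slab $i$ are those of the suffix $\{j\in C_i:d_j>t\}$ of $C_i$ and of the prefix $\{j\in C_{i+1}:r_j\le t\}$ of $C_{i+1}$. In particular, their indices are consecutive.*

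*Proof.* Jobs in $C_i$ have $r_j\le\tau_i<t$, and jobs in $C_{i+1}$ have $d_j>\tau_{i+1}\ge t$. Jobs in earlier columns have $d_j\le\tau_i+1\le t$, and jobs in later columns have $r_j>\tau_{i+1}\ge t$. ∎

**Lemma 6.** *We can compute in polynomial time an order $\prec$ of the jobs that agrees with the index order in each column and has the following property. For each time $t$ in slab $i$, some prefix $\Pi_t$ of $\prec$ satisfies*
$$\Pi_t\cap C_i=\{j\in C_i:d_j\le t\},\qquad\Pi_t\cap C_{i+1}=\{j\in C_{i+1}:r_j\le t\}.$$

*Proof.* Let $\prec_i$ sort $C_i\cup C_{i+1}$ by the key $d_j$ on $C_i$ and the key $r_j$ on $C_{i+1}$, breaking ties by index. The jobs with key at most $t$ form a prefix of $\prec_i$. So it suffices to find a common extension of the orders $\prec_i$.

Suppose that we have ordered $C_1\cup\dots\cup C_i$. This order and $\prec_i$ both induce the index order on $C_i$. We can therefore insert the jobs of $C_{i+1}$ around those of $C_i$ as $\prec_i$ prescribes. ∎

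For $\ell<\ell'$, the *window* $[\ell,\ell']$ consists of the columns $C_\ell,\dots,C_{\ell'}$ and the demands of slabs $\ell,\dots,\ell'-1$. Its *outer* columns are $C_\ell$ and $C_{\ell'}$. By Lemma 5, every solution restricts to a solution of the window.

For a period $M$ and an offset $o\in[M]$, the *cuts* are the columns $C_0$, $C_{m+1}$, and all $C_i$ with $i\equiv o\pmod M$. The windows between consecutive cuts have at most $M+1$ columns each, and they partition the slabs. For every set $S$, some offset places cost at most $c(S)/M$ of $S$ in the cuts.

We first use this as in [1], with $M=1/\varepsilon$. For some offset, the optima of the windows sum to at most $(1+\varepsilon)\mathrm{OPT}$. So, by losing another factor $1+\varepsilon$, we may try all offsets, treat each window as a separate instance, and take the union of the solutions. Each such instance keeps its columns and slabs, with an empty column added at each end, and Lemmas 5 and 6 still hold for it. For the approximation algorithm we can thus assume $m\le2/\varepsilon$.

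### 3.2 Sketches and splicing

We will cut a second time, with the shorter period $q$. Now we cannot afford to pay twice for the cuts.

The *sketch* of a subset $X$ of a column $C$ is the pair $(\gamma,\sigma)$, where
$$\gamma=c(X),\qquad\sigma(j)=\lfloor h\,c(X_{\le j})/\gamma\rfloor\quad\text{for }j\in C.$$
If $\gamma=0$, we set $\sigma=0$. The function $\sigma$ is non-decreasing, with values in $\{0,\dots,h\}$. Hence we can list a set of at most $(c(C)+1)(n+1)^h$ candidates that contains every sketch.

The slab to the left of a column uses only its prefixes, and the slab to the right uses only its suffixes. The next lemma serves both sides with one set.

**Lemma 7.** *Let $A,B\subseteq C$ have the same sketch $(\gamma,\sigma)$. We can find in polynomial time a set $X\subseteq C$ with $c(X)\le(1+1/h)\gamma$ such that, for all $j\in\{0,\dots,n\}$,*
$$p(X_{\le j})\ge p(A_{\le j})\qquad\text{and}\qquad p(X_{>j})\ge p(B_{>j}).$$

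*Proof.* Let $j^*\in\{0,\dots,n\}$ maximize $\Delta(j)=p(A_{\le j})-p(B_{\le j})$, and set $X=A_{\le j^*}\cup B_{>j^*}$.

For $j\le j^*$ we have $X_{\le j}=A_{\le j}$ and $p(X_{>j})-p(B_{>j})=\Delta(j^*)-\Delta(j)\ge0$. For $j\ge j^*$ we have $X_{>j}=B_{>j}$ and $p(X_{\le j})-p(A_{\le j})=\Delta(j^*)-\Delta(j)\ge0$.

Finally, $c(X)=\gamma+c(A_{\le j^*})-c(B_{\le j^*})\le\gamma+\gamma/h$, because the sketches agree. ∎

### 3.3 Staying close to the LP optimum

Our dynamic program will record the size selected so far in each column. A priori, each of these counters has $nP+1$ values, which would put $q$ into the exponent of $n$. We now reduce this range.

Let $y\in[0,1]^n$ be an optimal solution of the LP relaxation, which has the constraints $\sum_{j\text{ active at }t}p_jy_j\ge D_t$. For a vector $z$, write $F_z(j)=\sum_{i\le j}p_iz_i$ and $c(z)=\sum_ic_iz_i$. The next proof uses the exchange argument familiar from proximity theorems [7], followed by systematic sampling [17].

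**Lemma 8.** *There is a solution $S$ with $c(S)\le(1+\varepsilon)\mathrm{OPT}$ and $|p(S_{\le j})-F_y(j)|\le7mP^3/\varepsilon$ for all $j$.*

*Proof.* Let $x$ be the incidence vector of an optimal solution. Call a job *expensive* if its cost exceeds $\theta=\varepsilon\,\mathrm{OPT}/(2mP^2)$. Since $c(y)\le c(x)=\mathrm{OPT}$,
$$\sum_{j\text{ expensive}}(x_j+y_j)\le4mP^2/\varepsilon .$$
This also holds if $\mathrm{OPT}=0$, since the sum is then zero.

*Making the expensive jobs integral.* Let $\Delta=F_x-F_y$. Let $H\subseteq\mathbb R$ be the union, over all expensive jobs $j$, of the segments between $\Delta(j-1)$ and $\Delta(j)$. The segment of $j$ has length $p_j|x_j-y_j|$, so $H$ has measure at most $4mP^3/\varepsilon$. Define a vector $z$ by
$$F_z(j)=F_y(j)+\int_0^{\Delta(j)}\mathbf 1_H(u)\,du\qquad(0\le j\le n).$$
Then $|F_z(j)-F_y(j)|\le4mP^3/\varepsilon$ for all $j$, and $z_j=x_j$ for every expensive job.

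For any $j<j'$, the integral of $\mathbf 1_H$ from $\Delta(j)$ to $\Delta(j')$ equals $\xi\cdot(\Delta(j')-\Delta(j))$ for some $\xi\in[0,1]$. Hence
$$F_z(j')-F_z(j)=\xi\big(F_x(j')-F_x(j)\big)+(1-\xi)\big(F_y(j')-F_y(j)\big).$$
Taking $j'=j+1$ shows that $z\in[0,1]^n$. Taking the range of jobs active at time $t$, as given by Lemma 5, shows that $z$ covers $D_t$.

The vector $x+y-z$ satisfies the same identity with $\xi$ and $1-\xi$ exchanged. It is therefore also feasible for the LP, and costs at least $c(y)$. It follows that $c(z)\le c(x)=\mathrm{OPT}$.

*Rounding.* For each size $p$, let $N_p(j)=\sum_{i\le j:\,p_i=p}z_i$. Draw $\alpha$ uniformly from $[0,1)$. Let $S^0$ contain job $j$ if
$$\lfloor N_{p_j}(j)+\alpha\rfloor>\lfloor N_{p_j}(j-1)+\alpha\rfloor .$$
This happens with probability $z_j$, and always if $z_j=1$. Fix $\alpha$ such that $c(S^0)\le c(z)$.

In any range of indices, the number of chosen jobs of size $p$ differs by less than 1 from the sum of $z$ over the jobs of that size. Thus the total size of $S^0$ in any range differs from that of $z$ by at most $1+\dots+P\le P^2$.

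*Repairing the deficit.* Let $Q=\{j\notin S^0:z_j>0\}$. These jobs are fractional in $z$, so they are not expensive. Obtain $S$ from $S^0$ by adding, in each column, the first $P^2$ and the last $P^2$ jobs of $Q$, or all of them if there are fewer. This costs at most $2mP^2\theta=\varepsilon\,\mathrm{OPT}$.

Consider the suffix and the prefix that are active at time $t$. If one of them contains at least $P^2$ jobs of $Q$, then we added size at least $P^2$ at $t$, which makes up for the rounding. Otherwise, $S$ contains every active job with $z_j>0$. In both cases $D_t$ is covered. Finally,
$$|p(S_{\le j})-F_y(j)|\le4mP^3/\varepsilon+P^2+2mP^3\le7mP^3/\varepsilon .\qquad∎$$

### 3.4 Solving and joining the windows

Suppose that each job $j$ comes with a list $V_j$ of at most $W$ integers. Call a set $S$ *admissible* if $p(S_{\le j}\cap C_i)\in V_j$ for every column $C_i$ and every $j\in C_i$.

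**Lemma 9.** *Consider a window with $w$ columns whose outer columns have total cost $\Gamma$, and prescribe a sketch for each outer column. In time $(2W)^{O(w)}(h(\Gamma+1)L)^{O(1)}$ we can find a cheapest admissible solution of the window with these sketches, or report that none exists.*

*Proof.* Guess the total size $Z_i$ selected in each column $C_i$. It is zero for an empty column and otherwise lies in the list of the last job, so there are at most $W^w$ guesses.

We decide on the jobs in the order $\prec$ of Lemma 6. A state consists of the current position, the size $z_i$ selected so far in each column, and the cost selected so far in each outer column. There are at most $W^w(\Gamma+1)^2$ states per position, and for each we keep a cheapest partial solution. We enforce three conditions.

1. After deciding on $j\in C_i$, we require $z_i\in V_j$. If $C_i$ is an outer column with sketch $(\gamma,\sigma)$, its cost counter must also yield the value $\sigma(j)$.
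2. When the processed jobs are exactly the window's jobs in $\Pi_t$, for a time $t$ in a slab $i$ of the window, we require $Z_i-z_i+z_{i+1}\ge D_t$.
3. At the end, we require $z_i=Z_i$ for all $i$, and each cost counter must equal its prescribed $\gamma$.

Each condition depends only on the state and the guesses. Conditions 1 and 3 express admissibility and the sketches. Given condition 3, Lemmas 5 and 6 show that the left-hand side in condition 2 is exactly the amount covered at $t$. ∎

**Theorem 10.** *For all integers $h,q\ge1$, UFP-Cover on agreeable instances has a $(1+1/(hq))$-approximation algorithm with running time $(n+1)^{O(h)}(2hqP)^{O(q)}L^{O(1)}$.*

*Proof.* Apply the preprocessing of Section 3.1, so that $c_j\le n/\varepsilon$ and $m\le2/\varepsilon$. Compute $y$. For $j\in C_i$, let $V_j$ consist of the integers within distance $14mP^3/\varepsilon$ of $\sum_{j'\in C_i,\,j'\le j}p_{j'}y_{j'}$. Then $W=O(P^3/\varepsilon^2)$, and the solution $S$ of Lemma 8 is admissible.

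For each offset with period $q$, build a layered graph with one layer per cut. The nodes of a layer are the candidate sketches $(\gamma,\sigma)$ of the cut, with weight $(1+1/h)\gamma$. For two nodes in consecutive layers, apply Lemma 9 to the window between the two cuts. If a solution exists, add an arc whose weight is its cost outside the outer columns. The sketches fix the cost of the outer columns, so this weight is the minimum possible. Take a lightest path from the first to the last layer, over all offsets.

For some offset, $S$ has cost at most $c(S)/q$ in the cuts. Its sketches then form a path of weight at most
$$c(S)+\frac1h\cdot\frac{c(S)}q=(1+\varepsilon)\,c(S).$$

Conversely, a path yields a solution for every window. In each non-empty cut, the left window selects a set $A$ and the right window a set $B$ with the same sketch. Replace both by the set $X$ of Lemma 7. By Lemma 5, no slab loses coverage. We obtain a solution whose cost is at most the weight of the path.

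Including the preprocessing, the ratio is $(1+\varepsilon)^4\le1+15\varepsilon$. Each layer has at most $(n^2/\varepsilon+1)(n+1)^h$ nodes, and each window has at most $q+1$ columns. This gives the stated running time. Running the algorithm with $15h$ in place of $h$ gives the stated ratio. ∎

**Corollary 11.** *Assume ETH, and consider agreeable instances.*

1. *There is a constant $c_0$ such that, for all $a,b\ge c_0$, the best ratio achievable in time $O(n^aP^bL^{c_0})$ is $1+\Theta(1/(ab))$.*
2. *Up to a factor $f(\varepsilon)L^{O(1)}$, the ratio $1+\varepsilon$ is achievable in each of the times $(nP)^{O(1/\sqrt\varepsilon)}$, $n^{O(1/\varepsilon)}P^{O(1)}$ and $n^{O(1)}P^{O(1/\varepsilon)}$. In none of them can the $O$ in the exponent depending on $\varepsilon$ be replaced by $o$, for any function $f$.*

*Proof.* Let $c_0\ge1$ bound the constants in the exponents of Theorem 10. For part 1, take $h=\lfloor a/c_0\rfloor$ and $q=\lfloor b/c_0\rfloor$. For part 2, take $(h,q)$ equal to $(\lceil\varepsilon^{-1/2}\rceil,\lceil\varepsilon^{-1/2}\rceil)$, $(\lceil1/\varepsilon\rceil,1)$ and $(1,\lceil1/\varepsilon\rceil)$.

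By (1), the instances in Theorem 4 have $L=O(n\log(nP))=O(n^2P)$. So a fixed power of $L$ adds only constants to $a$ and $b$, which gives the lower bound in part 1. Each improvement in part 2 would give ratio $1+\varepsilon$ with $ab=o(1/\varepsilon)$. This contradicts Theorem 4 for a sufficiently small fixed $\varepsilon$. ∎

## 4 Exact solutions

With other parameters, Lemmas 3 and 9 also determine the complexity of finding an optimal solution.

**Theorem 12.** *UFP-Cover on agreeable instances can be solved in time $2^{O(\sqrt{n\log(nP)})}L^{O(1)}$. It is strongly NP-hard, and under ETH it cannot be solved in time $2^{o(\sqrt{n\log n})}$. Both lower bounds hold for unit costs, intervals of equal length and $P\le n^3$.*

*Proof.* Let $\lambda=\log(nP+1)$ and $\omega=\sqrt{n\lambda}$. If $\lambda\ge n$, try all $2^n\le2^\omega$ sets. Otherwise $\lambda\le\omega$. Form the columns, without rounding the costs, and declare every column with at most $\omega$ jobs to be a cut. Each window between consecutive cuts has at most $n/\omega+2$ columns.

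Build a layered graph whose nodes are the subsets of each cut, weighted by their costs. For two subsets in consecutive layers, subtract their contribution from the demands of the window and make its outer columns empty. Then apply Lemma 9 with $V_j=\{0,\dots,nP\}$, $h=1$ and $\Gamma=0$. This finds the cheapest completion, if there is one, in time $2^{O(\lambda(n/\omega+2))}L^{O(1)}=2^{O(\omega)}L^{O(1)}$. Use its cost as the arc weight. Each layer has at most $2^\omega$ nodes, and a lightest path gives an optimal solution.

For the lower bounds, apply Lemma 3 with $k=\mu\ge2$ and $q=\lceil\mu/\log\mu\rceil$. Then $n=16\mu q=\Theta(\mu^2/\log\mu)$ and $P\le2n\cdot4\mu^2\le n^3$. The reduction takes polynomial time and produces polynomially bounded numbers, which proves strong NP-hardness. The ETH bound follows from $\sqrt{n\log n}=\Theta(\mu)$. ∎

## 5 Beyond agreeable instances

In an agreeable instance, jobs end in the order in which they start, as in a queue. We now show that a second queue destroys the trade-off of Corollary 11.

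A 2-CSP instance consists of a graph, an alphabet $\Sigma$, and for each edge a set of allowed pairs in $\Sigma^2$. It is satisfiable if the vertices can be labeled so that every edge receives an allowed pair. We use Marx's lower bound [19] in the following form [15, Theorem 1.5]:

> Under ETH, there are $\alpha_0>0$ and $v_0$ such that, for every fixed even $v\ge v_0$, 2-CSP on simple bipartite 3-regular graphs with $v$ vertices cannot be decided in time $O(|\Sigma|^{\alpha_0v/\log v})$.

**Lemma 13.** *From such an instance with $k$ edges we can construct a wiring with $R=G=|\Sigma|^2$ and $\kappa=O(k)$ that has a valid labeling if and only if the instance is satisfiable. With $\kappa=O(k\log k)$, we can also ensure that the jobs built from the wiring form two agreeable sets.*

*Proof.* We may assume that each edge has an allowed pair, and we identify $\Sigma$ with $[|\Sigma|]$. We use $K=2k$ wires. List the allowed pairs of edge $w$, with repetitions, in $R$ entries, so that a value $x_w\in[R]$ selects a pair.

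The three edges at a vertex must agree on its label. We express this by two equations of the form $\varphi(x_w)=\psi(x_{w'})$, where $w\ne w'$ and $\varphi,\psi:[R]\to\Sigma$. There are $O(k)$ equations, and each wire occurs in at most four of them.

To *renew* a wire means to append an event that ends its current piece and starts a new one. The wiring has three parts.

1. Start all wires and test $\sum_wx_w\le k(R-1)$. Then renew all wires with zero tables.
2. For each equation, renew $w$ and $w'$ with tables $\varphi$ and $-\psi$, and test with threshold 0. Renew them with tables $-\varphi$ and $\psi$, and test with threshold 0. Then renew them with zero tables.
3. Renew all wires and test $\sum_wx_w\ge k(R-1)$. Then end all wires.

Labels are non-increasing, so the first and last tests force every wire to be constant. Part 2 then enforces the equations. Conversely, a solution of the equations gives a valid labeling if we label wire $k+w$ by $R-1-x_w$.

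For the second statement, we keep each alive piece in one of two first-in-first-out queues. A piece may end only when it is at the front of its queue, and a new piece joins the back of a queue of our choice. Then the pieces of one queue end in the order in which they start, so their jobs are agreeable. Parts 1 and 3 need only the first queue.

Additional renewals with zero tables and no tests do not affect the argument above. We use them to reorder the wires. Suppose that all wires are in the first queue, each marked by a bit. Renew each wire once, sending it to the first queue if its bit is 0 and to the second queue otherwise. Then renew the wires of the second queue into the first. This sorts the wires stably by their bits with at most $2K$ events. By radix sort, $O(K\log K)$ events realize any order.

Each equation shares a wire with at most six others. So we can greedily split the equations into seven classes, within each of which no wire is shared. For each class, reorder the wires so that its pairs $w,w'$ are at the front, one pair after another. Then carry out part 2 for each pair, using the second queue for the first two renewals and returning to the first queue with the third. The total number of events is $O(k\log k)$. ∎

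**Theorem 14.** *Assume ETH. There is a constant $\delta>0$ such that, for every $a\ge2$, no algorithm with running time $O((nP)^a)$ achieves*

1. *ratio $1+\delta/(a\log^2a)$ for UFP-Cover with unit costs on the union of two agreeable sets of jobs, or*
2. *ratio $1+\delta/(a\log a)$ for UFP-Cover with unit costs, or for GSP with identical release dates, where $P$ is the largest processing time.*

*Proof.* Let $v\ge v_0$ be the smallest even integer with $v\ge6$ and $\alpha_0v/\log v\ge6a$. Then $k=3v/2=O(a\log a)$. Apply Lemmas 13 and 2 to 2-CSP instances with $v$ vertices. Since $k$ is fixed, $\kappa$ and $\Lambda$ are bounded by constants, and (1) gives $n,P=O(|\Sigma|^2)$.

Any ratio below $1+1/\kappa$ would decide satisfiability in time $O(|\Sigma|^{4a})$, a contradiction. We have $\kappa=O(a\log^2a)$ with two agreeable sets, and $\kappa=O(a\log a)$ without this restriction. This proves both claims for UFP-Cover.

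For GSP we use the known embedding of UFP-Cover (see [1, 13]), which we spell out to bound the numbers. Let $Z=\sum_jp_j$ and $D_T=0$. For $0\le t\le T$, put
$$u_t=\sum_{j:\,r_j\le t}p_j-D_t,\qquad\vartheta_t=(t+1)(Z+1).$$
In a feasible instance $0\le u_t\le Z$, so $\vartheta_t-u_t$ is positive and strictly increasing.

Job $j$ gets processing time $p_j$. It costs 0 if it completes by $\vartheta_{r_j}$, costs $c_j$ if it completes later but by $\vartheta_{d_j}$, and costs $\infty$ otherwise. For each $t$ we add a filler job that costs 0 if it completes by $\vartheta_t$ and $\infty$ otherwise. We choose their processing times so that the fillers $0,\dots,t$ sum to $\vartheta_t-u_t$.

Given a set $S$, give job $j$ the due date $\vartheta_{d_j}$ if $j\in S$ and $\vartheta_{r_j}$ otherwise. Including the fillers, the work due by $\vartheta_t$ is
$$\vartheta_t+D_t-\sum_{j\in S\text{ active at }t}p_j .$$
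By the earliest due date rule, all due dates can be met if and only if $S$ is a solution. Thus the two instances have the same optimum.

The GSP instance has $O(n)$ jobs and processing times $O(nP)$. A ratio below $1+1/\kappa$ would therefore decide satisfiability in time $O((n^2P)^a)=O(|\Sigma|^{6a})$, which again contradicts the choice of $v$. ∎
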